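# How Hard Is Learning to Cooperate? A Threshold at Factor Two in Repeated Coordination Games

Claude

*Autonomous unpublished manuscript*

This paper determines how closely simple strategies can approach optimal play in Crawford and Haller's two-person, infinitely repeated coordination games, whose players have identical preferences but must respect the symmetries of the payoff matrix. Performance is measured by the discounted loss relative to immediate coordination. For each $\varepsilon>0$, a loss within a factor $2+\varepsilon$ of the optimum is always achieved by short, efficiently executable strategies, which can be found in polynomial time with an NP oracle. When the discount factor may be close to one, approximating the optimal loss within a factor $2-\varepsilon$ is PSPACE-hard, even if the symmetries are given. Unless PSPACE = MA, no such strategies guarantee a constant factor below two.

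KEYWORDS: Attainable strategies, computational complexity, coordination, interactive proofs, repeated games.

## 1. INTRODUCTION

PARTNERS WHO AGREE on what they want may still lack a shared way to name their actions. Crawford and Haller (1990) model this by confining them to *attainable* strategies, which treat symmetric actions and positions alike until the history of play separates them. Their examples show that optimal attainable play can involve trial runs, dominated actions, and deliberate attempts to create precedents. They conclude that optimal learning can use history in complex ways, but each of their solutions takes only a few sentences to describe.

This paper asks how far such solutions can be extended. Does every game have a short rule that is optimal? If not, how much must players give up to use one?

Call the expected discounted shortfall from the highest stage-game payoff the *loss*. Players with a common description of the game could avoid it entirely, so the least attainable loss measures the cost of lacking one. Ratios of losses do not depend on the origin or scale of utility. The main result is that there is a sharp threshold at a ratio of two.

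Theorem 1 shows that simple play always comes within a factor $2+\varepsilon$ of the optimal loss. When players' positions are distinguished, the factor is $1+a$, where $a$ is the discount factor. In that case players can follow one short script, spending two stages on each step. In the first stage they try the step at random, and in the second one of them stands pat while the other corrects the result.

Theorem 2 shows that, for patient players, approximating the optimal loss within any constant factor below two is PSPACE-hard. This holds for two players, an explicitly listed payoff matrix, perfect monitoring, and known symmetries. The obstacle goes beyond the cost of finding good strategies. Unless PSPACE = MA, which would collapse the polynomial hierarchy, short and efficiently executable strategies that guarantee such a factor do not exist. Theorem 3 adds that, with distinguished positions, exact optimization is PSPACE-complete at every fixed discount factor.

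The correction device that gives the upper bound is also the difficulty in the lower bound. Players can overrule any chance event by paying for another stage, and they can return to any earlier choice. The hard games therefore encode an interactive proof that stays sound when the prover, after seeing the whole transcript, may redo all but a small fraction of it, measured by cost.

Section 2 illustrates scripts in an example, and Section 3 sets out the model. Section 4 states the results and proves the upper bound. Section 5 constructs the hard games. Section 6 discusses related work, and the Appendix proves two lemmas.

## 2. AN EXAMPLE

There are $n\ge3$ objects, for which the two players have no common names. They do have common names for their positions, Row and Column. Each can choose a *trial* action, which is an object, or a *final* action, which is an ordered pair of distinct objects. Their common loss in a stage is as follows.

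| Actions chosen | Loss |
|---|---|
| Two trials | 1 |
| Two final actions | 0 if they are equal, 3 otherwise |
| Trial $i$ and final action $(j,j')$ | 4 if $i=j$, 5 if $i=j'$, 3 otherwise |

The symmetries are the permutations of the objects. Once history has singled out two objects in order, players can play that pair forever and lose nothing more. Until then, final actions match with probability at most one-half, so each stage costs at least 1 in expectation. In the first stage, anything other than two trials costs at least $5/2$.

It is therefore optimal to begin with trials. If the trials differ, they single out an ordered pair. If they coincide, Row repeats his object and Column chooses another. The optimal loss is $1+a/n$.

In this solution, what players learn depends on chance, and their next step depends on what they have learned. In a game with many successive trials, such a solution becomes a large decision tree.

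Now consider a script with no branches: *play two different objects, then play the corresponding pair forever.* Players cannot be sure to carry out its first step in one stage, but they can in two. Both choose objects at random, and then Row stands pat while Column chooses at random among the other objects. The loss is $1+a$, and its ratio to the optimum approaches $1+a$ as $n$ grows.

Here the script is plainly wasteful, since it corrects trials that needed no correction. One might expect a more careful rule to remove most of the waste in every game. The results below show that scripts already achieve the best possible constant guarantee, subject to the complexity assumption just mentioned.

## 3. REPEATED COORDINATION GAMES

Row and Column have disjoint finite action sets $X$ and $Y$, with $k=|X|+|Y|$. Their common payoff matrix $u$ has rational entries, distinct rows, and distinct columns. The stage loss is $\ell(x,y)=\max u-u(x,y)$. Stages are numbered $0,1,\ldots$, actions are observed and recalled, and the discount factor $a\in(0,1)$ is rational. The *loss* of a strategy combination is $E\sum_t a^t\ell_t$, where $\ell_t$ is the loss in stage $t$.

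A *symmetry* is a permutation of $X\cup Y$ that either preserves or exchanges $X$ and $Y$, and that preserves the payoff of every action pair. Let $G$ be the group of symmetries. If a common language identifies the positions, exchanges are omitted from $G$. Positions are *distinguished* if $G$ contains no exchange.

A strategy combination $\pi$ specifies a mixed action for each player after each history $h$, and the players randomize independently. It is *attainable* if

$$\pi(gz\mid gh)=\pi(z\mid h)\quad\text{for all }g\in G,\ z\in X\cup Y,\text{ and }h. \tag{1}$$

This uses Nash's (1951) notion of symmetry, as do Kuusisto and Rönnholm (2020). Crawford and Haller's Appendix works instead with partitions of the actions, which it leaves unspecified after general histories. All results here refer to (1).

For a subgroup $H\subseteq G$, call $\pi$ *$H$-attainable* if (1) holds for $g\in H$. Let $L(H)$ be the least loss of such a combination, and let $L=L(G)$. Then $L(H')\le L(H)$ whenever $H'\subseteq H$. Write $H_h$ for the subgroup that maps each action pair in $h$ to itself, and $H^+$ for the subgroup that preserves positions.

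Attainable behavior can be specified at one history $h$ in each $G$-orbit, provided it is $G_h$-invariant, and extended to the rest of the orbit by (1). I use this without further comment. In particular,

$$L(H)=\min_{(p,q)}\sum_{x,y}p(x)q(y)\big[\ell(x,y)+aL(H_{xy})\big], \tag{2}$$

where the minimum is over $H$-invariant pairs of mixed actions. To see this, note that the right side defines a contraction, whose fixed point takes equal values on conjugate subgroups. That fixed point is a lower bound on the loss, because attainable play is $H_h$-invariant after $h$. Choosing minimizers and extending by (1) achieves it.

Call a stage *informative* if it strictly reduces $G_h$, and call the sequence of pairs played in informative stages the *reduced history*. It has the same stabilizer as the full history, so the minimizers can be chosen to depend on it alone.

Suppose $(x_t,y_t)$ is played after $h$. Let $m_t$ be the average of $\ell$ over the product of the $G_h^+$-orbits of $x_t$ and $y_t$. Attainable mixed actions are constant on these orbits, so under any attainable combination

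$$E\,m_t=E\,\ell_t. \tag{3}$$

The *size* of a game is the length of the binary description of $u$ and $a$. A family of strategy combinations, one for each game, is *simple* if each player's next action can be computed by a program of polynomial length, in time polynomial in the size of the game and the length of the history. The program may depend arbitrarily on the game, and it may draw uniform random integers from any specified range. A player who uses it must match his private description of the game to the program's. By (1), it does not matter which admissible matching he chooses.

Complexity classes are as in Arora and Barak (2009). MA consists of the problems whose positive instances have short proofs that can be checked in randomized polynomial time.

I use one standard fact about permutation groups (Furst, Hopcroft, and Luks (1980)). Given generators, one can compute orbits and pointwise stabilizers in polynomial time. In the same time one can sample uniformly from the elements that carry one given tuple to another, or determine that there are none. This applies to $G_h$ and $G^+$ if $G$ is also allowed to act on action pairs and positions.

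Generators for $G$ can be found with an NP oracle. Number the actions, and for each $i<j$ find a symmetry, if there is one, that fixes the first $i-1$ actions and sends action $i$ to action $j$.

## 4. OPTIMAL AND SIMPLE PLAY

THEOREM 1: *(a) Games with distinguished positions have simple attainable strategy combinations with loss at most $(1+a)L$. (b) For each fixed $\varepsilon>0$, all games have simple attainable strategy combinations with loss at most $(2+\varepsilon)L$. In both cases the combination and its loss can be computed in polynomial time with an NP oracle.*

REMARKS: Crawford and Haller use the device of one player standing pat while the other adjusts in their leading example. Part (a) applies it at every step of an arbitrary path. Section 5 shows that the oracle cannot be dropped unless P = NP.

PROOF: (a) The argument applies to any group of symmetries without exchanges, so write $G$ for such a group. A *script* is an infinite sequence of action pairs $(x_t,y_t)$. Let $H_t$ be the stabilizer of its first $t$ pairs, and define $\ell_t$ and $m_t$ by treating the script as a path of play.

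Players *enact* the script as follows. At stage $2t$, let $\Gamma_t$ be the set of $g\in G$ that carry $(x_s,y_s)$ to the pair actually played in stage $2s+1$, for every $s<t$.

- In stage $2t$, the players independently draw $g$ and $g'$ uniformly from $\Gamma_t$, and play $gx_t$ and $g'y_t$.
- In stage $2t+1$, Row repeats his action $x$. Column draws $g''$ uniformly from the elements of $\Gamma_t$ with $g''x_t=x$, and plays $g''y_t$.

By induction, these sets are nonempty on the path of play, and $\Gamma_t$ is a coset of $H_t$. A player who faces an empty set off the path plays uniformly. Applying $f\in G$ to the history replaces $\Gamma_t$ by $f\Gamma_t$, so the combination is attainable. Stage $2t$ has expected loss $m_t$, and stage $2t+1$ has loss $\ell_t$. The total is

$$\sum_t a^{2t}(m_t+a\ell_t). \tag{4}$$

Now let the script be the random path generated by an optimal attainable combination. Losses are nonnegative and $a^{2t}\le a^t$, so (3) bounds the expectation of (4) by $(1+a)L$. Some script therefore meets this bound.

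Minimizing (4) is a deterministic discounted dynamic program with finitely many states $H_t$, and so has a stationary optimal policy. Under that policy, once a step leaves the state unchanged, the same pair is used forever. Every change of state fixes a previously unfixed action. Hence some best script is constant from step $k$ onward.

Given generators for $G$, such a script can be evaluated and enacted in polynomial time. Binary search with an NP oracle finds a best one.

(b) Suppose that $G$ contains an exchange. Call $h$ *balanced* if $G_h$ contains one. Let $\pi$ use minimizers of (2) that depend only on the reduced history, and let $R=\lceil9/\varepsilon\rceil$. For $r\le R$, let $t_r$ be the $r$th informative stage if there is one and the history is still balanced after it. Otherwise let $t_r=\infty$.

Define $\pi^r$ to follow $\pi$ until the history becomes unbalanced or stage $t_r$ ends. Let $h$ be the history at that point. In the first case, players enact a best script for $G_h$, with continuation loss at most $2L(G_h)$.

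In the second case, let $(x,y)$ be the last pair played, and let $H$ be the stabilizer of the history before it. Let $O$ and $O'$ be the $H^+$-orbits of $x$ and $y$. Some exchange $e\in H$ swaps $x$ and $y$, so $O'=eO$. These orbits have at least two elements. Otherwise $H=H^+\cup eH^+$ would preserve the pair, and the stage would not have been informative.

The players now break the tie between their positions. In each stage, each plays his action from stage $t_r$ with probability one-half, and otherwise plays uniformly on the rest of his orbit. They stop when exactly one of them has played his action from stage $t_r$.

The average of $\ell(x,\cdot)$ over $O'$ is $m_{t_r}$, as is the average of $\ell(\cdot,y)$ over $O$. Removing one action from an orbit at most doubles an average. Each tie-breaking stage thus has expected loss at most

$$\tfrac14\big(\ell_{t_r}+2m_{t_r}+2m_{t_r}+4m_{t_r}\big),$$

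and the expected number of such stages is two.

If Row was the one who stood pat, the players then enact a best script for $G_h^+$. If Column was, they use the image of that enactment under an exchange in $G_h$. This continuation is $G_h$-attainable. Since $L(G_h^+)\le L(G_h)$, its loss is at most $\ell_{t_r}/2+4m_{t_r}+2L(G_h)$.

The continuation loss of $\pi$ after $h$ is $L(G_h)$. The loss of $\pi^r$ is therefore at most

$$2L+E\big[a^{t_r}(\ell_{t_r}/2+4m_{t_r})\,\mathbf 1\{t_r<\infty\}\big].$$

The finite $t_r$ are distinct, so by (3) these expectations sum over $r$ to at most $9L/2$. Some $\pi^r$ has loss at most $(2+\varepsilon/2)L$.

This combination is described by attaching a pair of mixed actions or a short script to each of at most $(R+1)k^{2R}$ reduced histories. It remains to bound the precision of the probabilities.

Fix an exchange $e\in G$. If $\ell$ vanishes on $O\times eO$ for some $G^+$-orbit $O\subseteq X$, uniform play on these orbits is attainable and has loss zero. Otherwise, note that any attainable combination initially puts probability at least $1/k$ on some such $O$, and the same probability on $eO$. Hence $L\ge\ell_{\min}/k^4$, where $\ell_{\min}$ is the smallest positive stage loss.

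Rounding each mixed action by at most $\delta$ in total variation, while preserving invariance, changes the loss by at most $2\delta\max\ell/(1-a)^2$. Polynomially many bits therefore make the change at most $\varepsilon L/2$. A description of this form can be checked, executed, and evaluated in polynomial time, the last by backward recursion on reduced histories. An NP oracle again finds a best one. *Q.E.D.*

The next result, proved in Section 5, shows that the constant cannot be improved.

THEOREM 2: *For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $L\le\lambda$ from $L>(2-\varepsilon)\lambda$, given a payoff matrix, a discount factor, and a positive integer $\lambda$. This holds even when positions are distinguished by payoffs, generators for $G$ are given, and the stage losses and $1/(1-a)$ are integers bounded by a polynomial in $k$.*

REMARKS: Theorem 1 places approximation within $2+\varepsilon$ in $\mathrm{P^{NP}}$, so the two sides of the threshold differ in complexity unless $\mathrm{PSPACE}=\mathrm{P^{NP}}$.

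The games in Theorem 2 have discount factors approaching one, and with distinguished positions this is needed. Players can follow an optimal combination for a fixed number $R$ of stages, using a table of polynomial size, and then enact a best script. Since $L(G_h)\le L$, they lose at most $(1+a^{R+1})L$.

COROLLARY: *If, for some $\varepsilon\in(0,1)$, all games with distinguished positions have simple attainable strategy combinations with loss at most $(2-\varepsilon)L$, then* PSPACE = MA.

PROOF: Take an instance of Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. A proposed proof that $L\le\lambda$ consists of two programs. The verifier imposes the polynomial time limit on them and substitutes a default action for invalid output. It draws two independent uniform elements of $G$, relabels each player's program by one of them, and simulates play.

Each relabeled program is a $G$-invariant mixed strategy. By perfect recall it is equivalent to the behavior strategy given by its conditional action probabilities, taken to be uniform where undefined. These probabilities satisfy (1). The simulated loss is thus at least $L$ for any programs. If the programs were already attainable, relabeling does not change their loss.

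Stage losses and $1/(1-a)$ are polynomially bounded. Polynomially many simulations of polynomial length, each with fresh relabelings, therefore distinguish a loss of at most $(2-\varepsilon)\lambda$ from one above $(2-\varepsilon/2)\lambda$ with high probability. This puts a PSPACE-hard problem in MA. *Q.E.D.*

Exact optimization is hard without patience. The following result is also proved in Section 5.

THEOREM 3: *For each fixed rational $a\in(0,1)$, deciding whether $L\le\lambda$ in a game with distinguished positions is PSPACE-complete, when payoffs and the rational number $\lambda$ are written in binary.*

## 5. HARD EXAMPLES

The examples are first described as systems of tasks. I show how to turn any such system into a game, and then give the systems needed for the theorems.

### 5.1. Tasks and games

A *task system* has a finite set of *keys*, one of which is the *goal*, an integer $B\ge2$, and a nonempty finite set of *tasks*. Task $\tau$ has a set $P_\tau$ of at most two prerequisite keys, a positive integer price $c_\tau$, and a listed outcome key $o_\tau(r)$ for each $r\in\mathbb Z_B$.

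A decision maker starts with no keys, and may perform any task whose prerequisites he holds by paying its price. The first performance of $\tau$ produces a fresh uniform *draw* $r$ and yields $o_\tau(r)$. Any later performance yields all of its outcomes. A *plan* is a possibly randomized rule for choosing the next task, or stopping, given the earlier tasks and draws.

In the associated game, each key is a binary choice whose two values initially have no common names. Add auxiliary keys $\alpha_{\tau i}$ and $\beta_{\tau i}$ for each task $\tau$ and each $i\in\mathbb Z_B$. An action consists of a *type*, together with an assignment of 0 or 1 to each key in that type's *domain*.

| Type | Row's domain | Column's domain |
|---|---|---|
| Trial $(\tau,i)$ | $P_\tau\cup\{\alpha_{\tau i}\}$ | $P_\tau\cup\{\beta_{\tau i}\}$ |
| Collection $(\tau,i,j)$ | $\{\alpha_{\tau i},\beta_{\tau j},o_\tau(i-j)\}$ | $\{\alpha_{\tau i},\beta_{\tau j}\}$ |
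| Reference $v$, for any original or auxiliary key $v$ | $\{v\}$ | $\{v\}$ |

Three kinds of type pairs are *matched*:

- Two trials of the same task $\tau$, with any indices, have *base loss* $c_\tau$.
- Two identical collection types have base loss 1.
- Two reference types for the goal have base loss 0.

A *shift* adds a constant, chosen separately for each task, to all of that task's indices. Take an integer $M$ larger than every price and larger than the number of type pairs. Give each orbit of unmatched type pairs under shifts its own integer base loss in $[M,2M)$. The loss of an action pair is its base loss, plus $2M$ if the two assignments disagree on a key common to their domains. Payoffs are the negatives of losses.

The game can be constructed in polynomial time. Shifts are symmetries of it. So are *flips*, which reverse the value of a key in every action whose domain contains it.

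LEMMA 1: *The game has distinct rows, distinct columns, and positions distinguished by payoffs. Its symmetry group is generated by the shifts and flips.*

The proof is in the Appendix.

Call a key *labeled* once it has appeared in the domain of an action that has been played. Call a stage *legal* if its types are matched and every key common to their domains is already labeled. The *charge* for a stage is its base loss if it is legal, and $M$ otherwise.

LEMMA 2: *(a) Suppose a deterministic plan surely obtains the goal without repeating a task. Then some attainable combination reproduces it, using two stages with losses $c_\tau$ and 1 for each task $\tau$ performed, and losing nothing afterward.*

*(b) The loss of any attainable combination is at least its expected discounted charge. Until the first illegal stage, its trial stages are distributed as the performances of some plan, which holds every original key that has been labeled.*

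*(c) Let $C\le M$ be a positive integer. If every plan has probability at most $\theta$ of obtaining the goal at total price below $C$, then $L\ge(1-\theta)a^C C$.*

PROOF: (a) To perform $\tau$, the players choose trials $(\tau,i)$ and $(\tau,j)$ with uniform indices, and regard $i-j$ as the draw. They then play collection $(\tau,i,j)$. A player always gives a labeled key the value it had before, and gives an unlabeled key a uniform value. Once the goal is labeled, they play its reference type forever. Every stage is legal and no disagreement occurs. These instructions commute with flips and shifts, so with uniform play off the path they are attainable by Lemma 1.

(b) Condition on the history and the two types. An unmatched pair loses at least $M$. If a matched pair shares an unlabeled key, flipping that key fixes the history and preserves types. Row's value for the key is then a fair coin independent of Column's, and the expected loss is again at least $M$. This proves the first claim.

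Now consider play before the first illegal stage. Until the first trial of $\tau$, no auxiliary key of $\tau$ is labeled, so shifting $\tau$ alone fixes the history. Given that history and the event that both players choose trials of $\tau$, the indices $i$ and $j$ are independent and uniform. Their difference is thus a valid draw, and the conditional distributions of successive tasks define a plan.

An original key can first become labeled only in a collection stage. Collection $(\tau,i,j)$ is legal only after trials of $\tau$ have labeled $\alpha_{\tau i}$ and $\beta_{\tau j}$. If there has been one such trial, its draw was $i-j$. If there have been more, the plan holds every outcome of $\tau$. In either case it holds $o_\tau(i-j)$.

(c) Suppose the first $C$ stages have total charge below $C$. Then all are legal, and one has charge zero. The goal was labeled before that stage, so the plan in (b) obtained it at a price below $C$. This has probability at most $\theta$. Otherwise the discounted charge is at least $a^C C$. *Q.E.D.*

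Any monotone circuit whose inputs are keys can be built into a task system. Give each gate a key, and use tasks of price 1 all of whose outcomes equal that key. A binary AND gate has one task, which requires both inputs. An OR gate has one task for each input. A gate's key can be obtained exactly when the gate is true on the input keys held, and obtaining it requires no repeated task.

As a first application, take a set cover instance with $n$ sets and minimum cover size $s$. Let each set have a task of price $W$ that yields its own key, and let the goal be the output of a circuit that checks for a cover. Take $W$ to be twice the number of tasks, $M\ge nW$, and $a=1-1/(2nW)$. Lemma 2 gives $sW/2\le L\le2sW$. Approximating set cover within any constant factor is NP-hard (Bellare, Goldwasser, Lund, and Russell (1993)), so the same is true of $L$.

### 5.2. Exact optimization

PROOF OF THEOREM 3: With distinguished positions, the objective in (2) is bilinear and the two players' constraints are separate. It is therefore minimized by uniform play on a pair of orbits. If both orbits are singletons, the corresponding term can be replaced by $\ell(x,y)/(1-a)$. Any other pair leads only to subgroups that fix more actions. This gives a recursion of depth at most $k$.

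Scale the losses to integers and write $a=p/q$. Every value in the recursion has a denominator dividing $(q-p)(q\,k!)^k$, so depth-first evaluation uses polynomial space.

For hardness, take a quantified Boolean formula in prenex conjunctive normal form. Deciding the truth of such formulas is PSPACE-complete. Create one *level* for each variable, in the order of quantification, and then one for each clause, for a total of $J$ levels. The keys of a variable's level are its two literals. Each clause's level has one key, and the last of these is the goal. Let $B=2$, and let all prices be 1.

An existential variable has a task that surely yields each literal. A universal variable has a task whose draw selects the literal. A clause has one task for each of its literals, which requires that literal and yields the clause's key. After the first level, each task also requires a key of the preceding level, with one copy of the task for each such key.

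Set $\lambda=(1-a^{2J})/(1-a)$, and choose $M$ large enough that also $a^{2J}M>\lambda$. If the formula is true, some plan surely obtains the goal in $J$ performances, and Lemma 2(a) gives $L\le\lambda$.

Suppose it is false, and consider an optimal attainable combination. A path with an illegal stage among stages $0,\ldots,2J$ has discounted charge above $\lambda$. On any other path, labeling the goal requires a trial and a collection at every level. The discounted charge is then at least $\lambda$, and equality requires that the plan obtain the goal with one performance per level. It would then hold a satisfying assignment.

With positive probability, however, the plan either departs from one performance per level or receives draws that follow a falsifying strategy for the universal variables. Lemma 2(b) gives $L>\lambda$. *Q.E.D.*

### 5.3. Approximation below two

In the preceding example, a few extra performances can undo the effect of a false formula. To prove Theorem 2, a false formula must force almost all of the work to be done twice. Two tools are needed.

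The first is the arithmetization in Shen's (1992) version of Shamir's (1992) theorem. Let $\Phi$ be a quantified formula as above, of size $n$ and with $\mu$ variables. There are positive integers $T$ and $d$, polynomially bounded in $n$, such that over any prime field $F$ there are polynomials $Q_0,\ldots,Q_T$ on $F^\mu$, of total degree at most $d$, with these properties:

- $Q_0$ can be evaluated in polynomial time.
- $Q_T$ is the constant 1 if $\Phi$ is true, and the constant 0 otherwise.
- For $j\ge1$,

$$Q_j(z)=\omega_j\big(z,Q_{j-1}(z^0),Q_{j-1}(z^1)\big), \tag{5}$$

where $\omega_j$ is computable in polynomial time. Here $z^0$ and $z^1$ result from setting one coordinate of $z$, which depends only on $j$, to 0 and to 1.

The second tool is a code that can be decoded by a monotone circuit. The circuit operates on *lists* of symbols, one list for each position, with one wire for each position and symbol.

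LEMMA 3: *Fix an integer $K\ge2$. For each $\nu$, one can construct in time polynomial in $\nu$ a code for $\nu$-bit strings and a monotone circuit that maps lists to lists. The code's length and alphabet size are polynomial in $\nu$, and codewords can be produced, recognized, and read in polynomial time. Moreover:*

*(a) Each output list is contained in the corresponding input list. If the inputs are the singletons of a codeword, so are the outputs.*

*(b) If at least a fraction $1/K$ of the input lists have at most one element, then every output list has at most one element.*

*(c) Fewer than $2K$ codewords agree with any given word in at least a fraction $1/K$ of its positions.*

The proof is in the Appendix.

In the construction, the decision maker writes encoded claims about the $Q_j$, one symbol per task. The draws from these tasks serve as random tests of the claims. Each claim must be long enough to answer earlier tests, so the work is divided into $K$ scales of different lengths but equal total price. The tasks at one scale both record its own claims and test the claims at longer scales.

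PROOF OF THEOREM 2: Fix an integer $K\ge3$, to be chosen at the end, and let $N=KT$. All polynomial bounds below are for fixed $K$.

*Slots and reports.* There are $N$ consecutive *blocks*. Each consists of $K$ consecutive *segments*, of *ranks* $\rho=1,\ldots,K$. A segment of rank $\rho$ consists of $n_\rho$ consecutive *slots*. The *challenge slots* of a segment are all slots in later segments of the same block. Set

$$D_\rho=2N\sum_{\rho'>\rho}n_{\rho'}.$$

A *report* of rank $\rho$ is a list $(\gamma_j,f_j)_{j=0}^T$. Here $\gamma_j:F\to F^\mu$ is a polynomial curve of degree at most $D_\rho$, and $f_j$ is a univariate polynomial of degree at most $dD_\rho$. The report is *wrong at $j$* if $f_j\ne Q_j\circ\gamma_j$.

Allowing $n$ bits per field element, a report fits in $n(T+1)(\mu+1)(dD_\rho+1)$ bits. Let $n_\rho$ be the length of Lemma 3's code for that many bits. This defines $n_K,\ldots,n_1$ in turn, and all are polynomial in $n$. Let $S$ be the total number of slots. Choose a prime $B$, at most twice the following bound, with

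$$B>2K^3S(T+1)dD_1. \tag{6}$$

Let $F=\mathbb Z_B$. By padding $\Phi$, we may assume that $B<2^n$, so $n$ bits per element do suffice.

*Tasks.* A slot $\sigma$ of rank $\rho$ has one task for each code symbol $w$. Its price is $W/n_\rho$, with $W$ specified below, and its outcome on draw $r$ is the key $(\sigma,w,r)$. An OR gate over all keys of $\sigma$ records that $\sigma$ is *done*. The tasks of each slot after the first require that the preceding slot be done.

Further OR gates compute each slot's list of symbols and list of draws. Each segment's lists of symbols are passed through the circuit of Lemma 3. Call the output the segment's *decoded lists*.

There are two kinds of tests.

(A) For each segment: its decoded word encodes a report with $f_T\equiv1$ and $f_0=Q_0\circ\gamma_0$.

(B) For each segment, each of its challenge slots, and each segment of the same rank in a later block: the two decoded words encode reports $(\gamma_j,f_j)$ and $(\gamma'_j,f'_j)$, respectively, with the following property. Let $r$ be the draw at the challenge slot. For every $j\ge1$, with $z=\gamma_j(r)$, there are $s_0,s_1\in F$ such that

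$$\gamma'_{j-1}(s_0)=z^0,\qquad \gamma'_{j-1}(s_1)=z^1,\qquad f_j(r)=\omega_j\big(z,f'_{j-1}(s_0),f'_{j-1}(s_1)\big). \tag{7}$$

Since $B$ is polynomially bounded, each test has a circuit of polynomial size when its input lists are singletons. Make this circuit monotone as follows. Move all negations to the inputs, and replace "this value is absent" by "some other value is present." Then also require each input list to be nonempty. Whenever all of its input lists have at most one element, the new circuit is true exactly when they are singletons that pass the test.

The goal is the conjunction of all these circuits and the statement that the last slot is done. Let $W$ be $\prod_\rho n_\rho$ times twice the number of tasks. Performing one task in each slot of a segment costs exactly $W$.

*A true formula.* Go through the slots in order, performing one task in each. At the start of a segment, choose a report as follows. Let $\gamma'_T$ be constant. For $j\ge1$, let $\gamma'_{j-1}$ pass through all the points $z^0$ and $z^1$ required by tests (B) from earlier blocks. These points are already known, and there are at most $D_\rho<B$ of them, so interpolation gives such a curve. Set $f'_j=Q_j\circ\gamma'_j$ for all $j$, and perform the tasks that spell out this report's codeword.

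All tests pass, by (5) and Lemma 3(a). The goal is obtained without repeating a task. By Lemma 2(a) and the choice of $W$,

$$L\le NKW+W\le\lambda\equiv(K+1)NW. \tag{8}$$

*A false formula.* Fix any plan. The first performances in the slots occur in order. A segment's *first word* consists of the symbols used in the first performances in its slots. Its *candidates* are the reports whose codewords agree with the first word in at least a fraction $1/K$ of the positions. There are fewer than $2K$ candidates, and they are determined before any of the segment's challenge slots is used.

Call a run *lucky* if some candidate of some segment is wrong at some $j$, and yet $f_j(r)=Q_j(\gamma_j(r))$ for the first draw $r$ in one of that segment's challenge slots. Each such equation has at most $dD_1$ solutions. Each first draw is uniform given the past, and each slot challenges fewer than $K$ segments. By (6),

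$$\Pr(\text{lucky})\le S\cdot K\cdot2K\cdot(T+1)\,dD_1/B<1/K. \tag{9}$$

Consider a run that is not lucky, at the moment it obtains the goal. Every slot has been used. Call a slot *single* if there has been exactly one performance among its tasks. Call a segment *intact* if at least a fraction $1/K$ of its slots are single.

By Lemma 3(b), the decoded lists of an intact segment have at most one element each. Its circuit (A) is true, so they spell out a report that passes (A). By Lemma 3(a), this report's codeword agrees with the first word at every single slot. The report is therefore a candidate.

Call an intact segment *exposed* if a later segment in its block is also intact. I claim that at most $T$ segments of any one rank are exposed.

Suppose there were $T+1$, and list them in order of time. The first report is wrong at $T$, since $f_T\equiv1$ and $Q_T\equiv0$. Suppose that one of these reports is wrong at $j\ge1$. Its segment is exposed, so it has a single challenge slot, with draw $r$. The run is not lucky, so $f_j(r)\ne Q_j(\gamma_j(r))$.

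Test (B) for this slot and the next segment in the list has singleton inputs, so (7) holds. If that next report had $f'_{j-1}=Q_{j-1}\circ\gamma'_{j-1}$, then (5) and (7) would give $f_j(r)=Q_j(\gamma_j(r))$. Hence it is wrong at $j-1$. By induction the last report is wrong at 0, which contradicts (A) and proves the claim.

Each block has at most one intact segment that is not exposed. At most $N+KT=2N$ of the $NK$ segments are therefore intact. The plan has paid at least $W$ for each intact segment, and at least $(2-1/K)W$ for each of the others. Its total price is at least

$$NK(2-1/K)W-2NW=(2K-3)NW\equiv C.$$

*The gap.* Choose a polynomially bounded $M\ge C$ that meets the requirements of Section 5.1, and set $a=1-1/(KC)$. Then $a^C\ge1-1/K$. If $\Phi$ is false, (9) and Lemma 2(c) give

$$L\ge\left(1-\frac1K\right)^2\frac{2K-3}{K+1}\,\lambda.$$

For large enough $K$ this exceeds $(2-\varepsilon)\lambda$, while (8) holds if $\Phi$ is true. The construction takes polynomial time, the losses and $1/(1-a)$ are integers polynomially bounded in $n$, and $k\ge n$. Lemma 1 supplies the remaining assertions. *Q.E.D.*

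## 6. RELATED WORK

The closest work on the repeated game is that of Kuusisto and Rönnholm (2020). They determine the worst-case expected coordination time for two-person games of each size whose payoffs are all 0 or 1, and show that a wait-or-move rule always takes fewer than three stages on average. In those games every failure costs the same. The games of Section 5 use differences in the costs of failures to make long sequences of trial runs worthwhile, extending the single trial run in Crawford and Haller's Section 5.

Blume (2000) and Alós-Ferrer and Kuzmics (2013) develop the description of attainability by symmetry groups. Goyal and Janssen (1996) argue that rationality alone does not settle which optimal rule players should use. The corollary identifies a separate difficulty, which remains even when players can agree on a rule in advance. Blume and Gneezy (2000) find experimentally that the complexity of a coordination task can impede optimal learning.

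Earlier complexity results for play that respects symmetries concern one-stage games. Tewolde, Zhang, Oesterheld, Sandholm, and Conitzer (2025) relate the computation of symmetries to graph isomorphism, and show that finding an equilibrium of a common-payoff game that respects given symmetries is CLS-complete. Ghosh and Hollender (2024) prove CLS-completeness for symmetric two-person games with common payoffs. Hardness results for teams with private information, such as those of Chu and Halpern (2001) and Bernstein, Givan, Immerman, and Zilberstein (2002), use information structures supplied as part of the input. Here the input is one payoff matrix and a discount factor. I know of no earlier complexity bound for optimal attainable play in the repeated game.

Several of the techniques have precedents. Replacing an optimal decision tree by a random path through it is a standard way to bound the value of adaptivity; see Gupta, Nagarajan, and Singla (2017) and Bradac, Singla, and Zuzic (2019). The independent relabelings in the corollary come from Crawford and Haller's justification of attainability, and also underlie the method of Hu, Lerer, Peysakhovich, and Foerster (2020). Representing bits by local flip symmetries follows Cai, Fürer, and Immerman (1992).

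The reduction in Theorem 3 follows the pattern of Papadimitriou (1985). Condon, Feigenbaum, Lund, and Shor (1997) used probabilistic proof systems to show that approximating stochastic optimization problems can be PSPACE-hard. Combining claims by polynomial interpolation goes back to Lund, Fortnow, Karloff, and Nisan (1992), and the code in Lemma 3 is the low-degree code used by Babai, Fortnow, Levin, and Szegedy (1991). Ben-Sasson, Chiesa, and Spooner (2016) study soundness against provers who can return to earlier rounds. The additional requirement in Theorem 2 is that soundness survive until the prover has paid almost twice the honest cost, which is what makes the lower bound meet the upper one.

## APPENDIX

PROOF OF LEMMA 1: Row has more collection actions than Column, and equally many actions of the other types. Hence no symmetry exchanges positions.

An entry's remainder modulo $2M$ is its base loss, so symmetries preserve both base losses and disagreements. Each type is moved by the shifts of at most one task. Given a row type, let $\tau$ be that task, or any task if there is none.

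Column's reference type for $\alpha_{\tau0}$ is matched with nothing, and a shift fixes it only if it leaves the indices of $\tau$ unchanged. The given row type is therefore the only one with its base loss against this column type. The same argument applies with rows and columns reversed. Thus two of a player's actions have the same type exactly when all their base losses agree, and every symmetry permutes types.

The base losses of Column's reference type for $\alpha_{\tau0}$ occur only in the columns of its shifts. After composing a given symmetry with a shift, we may therefore assume that it fixes this type for every $\tau$. By the preceding paragraph it then fixes every row type, and hence every column type.

After further composition with flips, it fixes both of Column's actions of each reference type. Each row is determined by its type and its disagreements with these columns, so every row is fixed. Each column is likewise determined by its type and its disagreements with Row's reference actions, so every column is fixed. These observations also show that rows are distinct and columns are distinct. *Q.E.D.*

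PROOF OF LEMMA 3: We may assume that $\nu\ge16$. Let

$$c=\big\lceil\sqrt{\log_2\nu}\,\big\rceil,\qquad b=\lceil\log\nu/\log c\rceil,$$

and take a prime $q$ with $2K^2cb<q\le4K^2cb$. Regard a string as the first $\nu$ coefficients of a polynomial on $\mathbb Z_q^b$ of degree less than $c$ in each variable, with the remaining coefficients zero. This is possible because $c^b\ge\nu$. The codeword is the polynomial's table of values.

For fixed $K$ we have $q=c^{O(1)}$ and $c^b\le c\nu$. Both $q^b$ and $q^c$ are therefore polynomial in $\nu$. Codewords can be recognized and read by interpolation.

The circuit makes $b$ passes. In pass $i$, it keeps a symbol at a point if some univariate polynomial of degree less than $c$ takes that value there, and takes a currently listed value at every point of the line through it in direction $i$. This is an OR of at most $q^c$ ANDs, so the circuit is monotone and has polynomial size. Lists can only shrink, and the symbols of a fully listed codeword survive. This proves (a).

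For (b), call a point *thin* if its list has at most one element. Consider a subcube in which only the first $i$ coordinates vary. I claim that if more than a fraction $ic/q$ of its points are initially thin, then all of them are thin after pass $i$. This is immediate for $i=0$.

For $i\ge1$, divide the subcube into $q$ slices by its $i$th coordinate. More than $c$ slices must have an initially thin fraction above $(i-1)c/q$, since otherwise the overall fraction would be at most $ic/q$. By induction, these slices are entirely thin after pass $i-1$. Every line in direction $i$ within the subcube then has at least $c$ thin points, so at most one polynomial of degree less than $c$ fits its lists. This proves the claim. Since $1/K>bc/q$, the case $i=b$ gives (b).

For (c), recall that a nonzero polynomial of total degree at most $bc$ vanishes on at most a fraction $bc/q$ of $\mathbb Z_q^b$. Distinct codewords thus agree on less than a fraction $1/(2K^2)$ of the positions. Suppose that $2K$ codewords each agreed with a given word on at least a fraction $1/K$. By inclusion and exclusion, the union of their agreement sets would occupy at least a fraction

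$$2-\binom{2K}{2}\frac1{2K^2}>1$$

of the positions, which is impossible. *Q.E.D.*
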